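# Side conditions in the nondegenerate fuzzy optimality condition for equality constraints: dependence on smoothness and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghia (2012) showed that local minimizers of programs with semicontinuous and continuous data in Asplund spaces satisfy a fuzzy multiplier rule with cost multiplier one. For equality constraints $\Phi(x)=0$, we ask which relations between the multiplier $\lambda$ and the violation $\Phi(x)$, measured at one point, can be added to this rule without qualification conditions. Let $Y$ be continuous and positively homogeneous, with $\langle Y(\lambda),\lambda\rangle>0$ for $\lambda\ne0$. The relation $\Phi(x)\in\mathbb R_+Y(\lambda)$ can be added for all $C^1$ programs exactly when $Y$ points along the gradient of a positive function that is homogeneous of degree two. It can be added for Nghia's nonsmooth data exactly when this function is also convex. For a single constraint and each $n$, we construct a relation that is necessary for all $C^2$ programs in $n$ variables but fails for a $C^\infty$ program in $n+1$ variables. Finally, we give a relation that is necessary for all $C^1$ programs and rejects a point accepted by every relation necessary in the nonsmooth class.

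*MSC:* 49J52, 49K27, 90C46, 58E05

*Keywords:* Fuzzy optimality condition; Approximate KKT condition; Saddle point theorem; Morse index

## 1. Introduction

We consider the optimization problem

$$\begin{cases}\text{minimize }\varphi_0(x)\text{ over }x\in\Omega\text{ subject to}\\ \varphi_k(x)\le0,\quad k=1,\dots,m,\\ \varphi_k(x)=0,\quad k=m+1,\dots,m+r,\end{cases}\tag{1.1}$$

where $\Omega$ is a closed subset of an Asplund space $X$. Near the reference point $\bar x$, the functions $\varphi_0,\dots,\varphi_m$ are lower semicontinuous and the others are continuous. All are finite at $\bar x$.

Borwein, Treiman and Zhu [1] proved a fuzzy Fritz John rule for (1.1) in reflexive spaces. Nghia [2] showed that the cost multiplier can always be taken equal to one. Thus, if $\bar x$ is a local minimizer and $V^*$ is a weak\* neighborhood of zero, there are points $x_k,\widehat x$ arbitrarily close to $\bar x$ and a multiplier $\lambda\in\mathbb R^m_+\times\mathbb R^r$ with

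$$0\in\widehat\partial\varphi_0(x_0)+\sum_{k=1}^{m+r}\widehat\partial(\lambda_k\varphi_k)(x_k)+\widehat N(\widehat x;\Omega)+V^*.\tag{1.2}$$

One way to improve (1.2) would be to shrink $V^*$; limiting examples for norm versions of fuzzy rules go back to Vanderwerff and Zhu [3]. We study another way, which also makes sense in finite dimensions. Inclusion (1.2) does not relate the multipliers to the values of the constraints. *Which such relations can be added to it?*

For smooth finite-dimensional data, (1.2) is a relative of the approximate KKT condition [4], and several admissible relations are known. They include approximate complementarity [5] and agreement of signs between multipliers and violations [6,7]. For equality constraints $\Phi(x)=0$, the quadratic penalty gives $\Phi(x)=\tau\lambda$ with $\tau>0$. Other convex penalties give $\Phi(x)=\tau\nabla H(\lambda)$ with $H$ convex; see [8, Chapter 5]. Approximate stationarity in Banach spaces and for non-Lipschitz costs is treated in [9,10]. The relations just listed come from minimizing a penalized cost, an argument that is indifferent to the number of variables and, largely, to smoothness.

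We show that the possible improvements of (1.2) depend on both, already for $m=0$. Among homogeneous laws that prescribe the direction of $\Phi(x)$ at an acute angle to $\lambda$, the convex gradient laws are the only ones valid in the generality of [2]. For $C^1$ data, exactly the gradient laws are valid, convex or not (Theorem 3.1). For $C^2$ data and one constraint, the family of valid relations shrinks strictly each time a variable is added (Theorem 3.2). Moreover, a relation valid for all $C^1$ data can reject a point that no relation valid for nonsmooth data rejects (Theorem 3.3).

The proofs borrow several ideas. We replace minimization by Rabinowitz's saddle point theorem [11], with a Morse index estimate of Lazer–Solimini type [12]. Using an index gap to force a nontrivial critical point is the method of Amann and Zehnder [13]. Describing a curve by the critical points of a function of auxiliary variables is the generating function technique of symplectic topology; see [14]. The two obstructions in Theorem 3.1 correspond to Ville cycles and to violations of the weak axiom of revealed preference in consumer theory [15].

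Section 2 contains the definitions and two tools. The results are stated in Section 3 and proved in Sections 4 and 5.

We write $\mathbb B_\varepsilon(x)$ for a closed ball and $\mathbb B$, $\mathbb B^*$ for closed unit balls. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $t_+=\max\{t,0\}$. The annihilator of a subspace $L$ is $L^\perp$.

## 2. Preliminaries

The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of all $x^*\in X^*$ with
$$\varphi(x')\ge\varphi(x)+\langle x^*,x'-x\rangle+o(\|x'-x\|).$$
The *Fréchet normal cone* $\widehat N(x;\Omega)$ is the subdifferential of the indicator function of $\Omega$. We use the main result of [2] in the following form.

**Theorem 2.1** ([2, Theorem 3.1]). *Let $\bar x$ be a local minimizer of (1.1). For every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of zero, (1.2) holds with some $x_k\in\mathbb B_\varepsilon(\bar x)$, $\widehat x\in\Omega\cap\mathbb B_\varepsilon(\bar x)$ and $\lambda\in\mathbb R_+^m\times\mathbb R^r$.*

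Except in one application of this theorem, we take $m=0$ and put $\Phi=(\varphi_1,\dots,\varphi_r)$. A *$C^k$ problem* is one with $\Omega=X$ and all functions of class $C^k$.

**Definition 2.2.** A pair $(x,\lambda)\in\Omega\times\mathbb R^r$ is *$V^*$-stationary* if (1.2) holds with points arbitrarily close to $x$ and multipliers arbitrarily close to $\lambda$.

A *side condition* is a set $S\subset\mathbb R^r\times\mathbb R^r$. A feasible point $\bar x$ *satisfies* $S$ if, for every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of zero, there is a $V^*$-stationary pair with
$$x\in\mathbb B_\varepsilon(\bar x),\qquad(\Phi(x),\lambda)\in S.$$
We call $S$ *necessary* for a class of problems if every local minimizer of every problem in the class satisfies it.

For a $C^1$ problem on $\mathbb R^d$, the point $\bar x$ satisfies $S$ exactly when there are sequences with

$$x^j\to\bar x,\qquad\nabla\varphi_0(x^j)+D\Phi(x^j)^T\lambda^j\to0,\qquad(\Phi(x^j),\lambda^j)\in S.\tag{2.1}$$

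The sets $L^\perp+\rho\mathbb B^*=\{x^*:\|x^*|_L\|\le\rho\}$, with $\dim L<\infty$ and $\rho>0$, form a base of weak\* neighborhoods of zero. By restriction to $\bar x+L$, a side condition is therefore necessary for all $C^1$ problems once it is necessary for the finite-dimensional ones.

We will normalize finite-dimensional $C^k$ problems as follows. Let $\bar x=0$ be a local minimizer with $\varphi_0(0)=0$. Take smooth cutoffs $\beta,\tilde\beta$ with values in $[0,1]$, supported in a ball on which $0$ is optimal and $|\Phi|\le1/2$. Choose them so that $\beta=1$ near $0$ and $\tilde\beta=1$ on the support of $\beta$. Put
$$f=\beta\varphi_0+1-\beta+|x|^2,\qquad g=\tilde\beta\Phi.$$
Then $f$ is coercive, and it is positive at every zero of $g$ other than $0$. Hence (2.1) follows if we find $(g(x^j),\lambda^j)\in S$ with

$$\nabla f(x^j)+Dg(x^j)^T\lambda^j=0,\qquad\limsup_j f(x^j)\le0,\qquad g(x^j)\to0.\tag{2.2}$$

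Our first tool is a standard form of the saddle point theorem; compare [11,12].

**Lemma 2.3.** *Let $\mathcal L\in C^1(\mathbb R^d\times\mathbb R^l)$ satisfy $|\nabla\mathcal L|\to\infty$ at infinity. Suppose that, for some $c,C>0$,*
$$\mathcal L(x,0)\ge c|x|^2-C,\qquad\mathcal L(0,\eta)\le C-c|\eta|^2.$$
*Then $\mathcal L$ has a critical point with value at most $\max\mathcal L(0,\cdot)$. If $\mathcal L\in C^2$, this point can be chosen so that the Hessian is negative semidefinite on an $l$-dimensional subspace.*

**Proof.** The Palais–Smale condition holds, so the first assertion follows from [11, Theorem 4.6].

Let $\mathcal L\in C^2$. By Sard's theorem, $\nabla\mathcal L$ has regular values $p$ arbitrarily close to $0$. The function $\mathcal L_p=\mathcal L-\langle p,\cdot\rangle$ has finitely many critical points, all nondegenerate. Choose regular values $a<\inf\mathcal L_p(\cdot,0)$ and $b>\max\mathcal L_p(0,\cdot)$ of $\mathcal L_p$.

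A large disk in $\{0\}\times\mathbb R^l$ is a relative cycle of $(\{\mathcal L_p\le b\},\{\mathcal L_p\le a\})$. The projection $(x,\eta)\mapsto\eta$ sends its class to a generator of $H_l(\mathbb R^l,\mathbb R^l\setminus\{0\})$, so the class is nonzero. By the Morse inequalities [16, Chapter 8], $\mathcal L_p$ has a critical point of index $l$ with value below $b$. These points stay bounded as $p\to0$ and $b\to\max\mathcal L(0,\cdot)$. Any cluster point has the required properties. ∎

The second tool produces smooth counterexamples. Call a $C^\infty$ map of $(y,z)\in(0,\infty)\times\mathbb R^N$ *tame* if each of its derivatives, including the map itself, is $O(y^{-q})$ on each bounded set for some $q$.

**Lemma 2.4.** *Let $T$ be a tame real function with $T_y\ge1/2$, $T(0+,z)\le0$ and $T(0+,0)=0$. On $O=\{(t,z):t>T(0+,z)\}$ define $G>0$ by $T(G(t,z),z)=t$, and put $G=0$ elsewhere. Then $G$ is continuous, $O\supset\{t>0\}$, and $0\notin O$.*

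*If $F$ is tame and $a>0$, the map $e^{-a/G}F(G,z)$, extended by zero outside $O$, is $C^\infty$. All its derivatives vanish outside $O$.*

**Proof.** For $b>0$, the sets $\{G<b\}=\{t<T(b,z)\}$ and $\{G>b\}=\{t>T(b,z)\}$ are open, so $G$ is continuous. The assertions about $O$ are immediate.

On $O$, the derivatives of $G$ are polynomials in $1/T_y$ and the derivatives of $T$. Hence each derivative of $e^{-a/G}F(G,z)$ is locally $O(e^{-a/G}G^{-q})$ for some $q$, and extends continuously by zero. The mean value theorem shows that these extensions are the derivatives of the extended map. ∎

## 3. Side conditions for the nondegenerate optimality condition

Let $Y:\mathbb R^r\to\mathbb R^r$ be continuous, with

$$Y(t\lambda)=tY(\lambda)\quad(t\ge0),\qquad\langle Y(\lambda),\lambda\rangle>0\quad(\lambda\ne0).\tag{3.1}$$

Put $S_Y=\{(\tau Y(\lambda),\lambda):\tau\ge0,\ \lambda\in\mathbb R^r\}$.

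A *potential* of $Y$ is a function $H\in C^1(\mathbb R^r)$, positive off the origin and positively homogeneous of degree two, such that $\nabla H(\lambda)$ is a positive multiple of $Y(\lambda)$ for each $\lambda\ne0$. Euler's identity gives $\nabla\log H=2Y/\langle Y,\lambda\rangle$, so for $r\ge2$ a potential is unique up to a constant factor.

**Theorem 3.1.** *Let $m=0$, and let $Y$ be continuous and satisfy (3.1).*

(i) *The condition $S_Y$ is necessary for all $C^1$ problems if and only if $Y$ has a potential. If it has none, $S_Y$ fails at a minimizer of a $C^\infty$ problem on $\mathbb R^r$ with linear cost.*

(ii) *The condition $S_Y$ is necessary for all problems (1.1) if and only if $Y$ has a convex potential. If it has a nonconvex potential, $S_Y$ fails at a minimizer of a problem with $\Omega=X=\mathbb R^r$, constraints of class $C^2$, and cost $-\max\{x_1,x_2\}$.*

All three cases occur for $r=2$:

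- The field $Y(\lambda)=\lambda$ has a convex potential.
- The function $H=(\lambda_1^4+34\lambda_1^2\lambda_2^2+\lambda_2^4)^{1/2}$ is a nonconvex potential of its gradient, since $H(1,0)=H(0,1)=1<H(\frac12,\frac12)$.
- For $\epsilon\neq0$, the field $(\lambda_1-\epsilon\lambda_2,\lambda_2+\epsilon\lambda_1)$ has no potential, since $Y/\langle Y,\lambda\rangle$ has circulation $2\pi\epsilon$ around the unit circle.

Thus $r$ variables suffice to decide whether $S_Y$ is necessary for smooth problems. For general side conditions, no fixed number of variables suffices.

**Theorem 3.2.** *Let $m=0$ and $r=1$. For every $n\ge1$ there is a side condition that is necessary for all $C^2$ problems on $\mathbb R^d$ with $d\le n$, but fails at a global minimizer of a $C^\infty$ problem on $\mathbb R^{n+1}$ with linear cost.*

The last theorem compares smooth and nonsmooth side conditions as tests applied to one smooth problem.

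**Theorem 3.3.** *Let $m=0$ and $r=1$. There are a side condition $\Gamma$, necessary for all $C^1$ problems, and a $C^\infty$ problem on $\mathbb R^2$ with linear cost and feasible origin, such that:*

(i) *the origin does not satisfy $\Gamma$;*

(ii) *the origin satisfies every side condition that is necessary for problems on $\Omega=X=\mathbb R$ with linear cost and a Lipschitz constraint. In particular, it satisfies every side condition that is necessary for all problems (1.1).*

**Remark 3.4.** Assertion (ii) covers the conditions obtained from smooth penalty functions. Let $P_j\ge0$ be $C^1$, with $P_j(0)=0$ and $P_j\to\infty$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$. Near a local minimizer $\bar x$ of a problem in the class named in (ii), minimizers $x^j$ of $\varphi_0+|x-\bar x|^2+P_j\circ\varphi_1$ converge to $\bar x$. Moreover, $\widehat\partial(P_j\circ\varphi_1)(x^j)=\widehat\partial(\lambda^j\varphi_1)(x^j)$ for $\lambda^j=P_j'(\varphi_1(x^j))$. So the union of the graphs of the $P_j'$ is necessary for that class.

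**Remark 3.5.** The examples in Theorems 3.2 and 3.3 have linear cost and one constraint. For them it makes no difference whether $x_0$ and $x_1$ in (1.2) cluster at one point. The counterexamples in Theorem 3.1 do use the common point in Definition 2.2.

## 4. Proof of Theorem 3.1

We prove two existence lemmas and then construct the two counterexamples.

**Lemma 4.1.** *If $Y$ has a potential $H$, then $S_Y$ is necessary for all $C^1$ problems.*

**Proof.** Take normalized data $f,g$ as in Section 2. For $\tau>0$ put
$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle-\tau H(\lambda).$$
The map $g$ is bounded, and $|\nabla H(\lambda)|\ge2H(\lambda)/|\lambda|\ge c|\lambda|$ for some $c>0$. A bound on $\nabla\mathcal L$ therefore bounds first $\lambda$ and then $x$. Lemma 2.3 gives a critical point with $\mathcal L\le0$.

At this point $g(x)=\tau\nabla H(\lambda)$, so $(g(x),\lambda)\in S_Y$. By Euler's identity,
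$$f(x)+\tau H(\lambda)=\mathcal L(x,\lambda)\le0.$$
Thus $f(x)\le0$ and $\tau H(\lambda)\le-\min f$, which gives $g(x)=O(\sqrt\tau)$. Letting $\tau\downarrow0$ yields (2.2). ∎

The next lemma is the classical penalty argument combined with Theorem 2.1.

**Lemma 4.2.** *If $Y$ has a convex potential $H$, then $S_Y$ is necessary for all problems (1.1) with $m=0$.*

**Proof.** The Fenchel conjugate $P=H^*$ is finite and convex, vanishes at the origin, and is positive elsewhere. Moreover,
$$\lambda\in\partial(P/\tau)(u)\iff u=\tau\nabla H(\lambda).\tag{4.1}$$

Let $\bar x$ be a local minimizer, and fix $\varepsilon$ and $V^*$. Choose a finite-dimensional subspace $L$ and $\rho\in(0,\varepsilon)$ with $L^\perp+4\rho\mathbb B^*\subset V^*$. Take $\rho$ so small that $\bar x$ is optimal on $\mathbb B_\rho(\bar x)$ and the standing assumptions hold there.

Minimize $\varphi_0+\|\cdot-\bar x\|^2+P(\Phi)/\tau$ on the compact set $\Omega\cap(\bar x+L)\cap\mathbb B_\rho(\bar x)$. As $\tau\downarrow0$, any cluster point $x'$ of minimizers is feasible and satisfies $\varphi_0(x')+\|x'-\bar x\|^2\le\varphi_0(\bar x)$, so it equals $\bar x$. Fix $\tau$ and a minimizer $x$ interior to the ball.

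Then $(x,\Phi(x),\|x-\bar x\|^2)$ locally minimizes $\varphi_0(x')+P(u)/\tau+w$ over $(x',u,w)\in\Omega\times\mathbb R^r\times\mathbb R$, subject to
$$\|x'-\bar x\|^2-w\le0,\qquad\operatorname{dist}(x'-\bar x,L)\le0,\qquad\Phi(x')-u=0.$$
Apply Theorem 2.1 to this problem with a small radius $\delta$ and the neighborhood $(L^\perp+\rho\mathbb B^*)\times\delta\mathbb B\times[-\frac12,\frac12]$.

The $w$-component shows that the first multiplier is at most $3/2$. In the $X^*$-component, the two inequalities thus contribute an element of $3\rho\mathbb B^*+L^\perp$. We obtain (1.2) for the original problem, with points in $\mathbb B_\delta(x)$ and a multiplier $\lambda^\delta$.

By the $u$-component, $\lambda^\delta$ is within $\delta$ of $\partial(P/\tau)(u^\delta)$, where $u^\delta\to\Phi(x)$ as $\delta\downarrow0$. Hence $\lambda^\delta$ has a cluster point $\lambda\in\partial(P/\tau)(\Phi(x))$. The pair $(x,\lambda)$ is $V^*$-stationary, and $(\Phi(x),\lambda)\in S_Y$ by (4.1). ∎

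**Lemma 4.3.** *If $Y$ has no potential, then $S_Y$ fails at a minimizer of a $C^\infty$ problem on $\mathbb R^r$ with linear cost.*

**Proof.** We have $r\ge2$, since $\lambda^2$ is a potential when $r=1$.

*Step 1: a spiral.* Put $\omega=Y/\langle Y,\lambda\rangle$. If $\omega=\nabla V$ on $\mathbb R^r\setminus\{0\}$, then $V(t\lambda)=V(\lambda)+\log t$, and $e^{2V}$ is a potential. So there is a smooth $1$-periodic curve $c_0$ in $\mathbb R^r\setminus\{0\}$ with
$$\int_0^1\langle\omega(c_0),c_0'\rangle\,ds=-3a<0.$$
Choose a smooth $1$-periodic function $q$ with $|q'+\langle\omega(c_0),c_0'\rangle+3a|<a$, and put $c(s)=e^{as+q(s)}c_0(s)$. Then $\langle\omega(c),c'\rangle=a+q'+\langle\omega(c_0),c_0'\rangle<-a$. Thus
$$\langle Y(c(s)),c'(s)\rangle<0\quad\text{for all }s.\tag{4.2}$$

*Step 2: the problem.* The bundle $c(s)^\perp$ over the circle is orientable, hence trivial. Let $E(s)$ be a smooth $1$-periodic matrix whose columns form an orthonormal basis of $c(s)^\perp$. For $\zeta\in\mathbb R^{r-1}$ put
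$$\Psi(s,\zeta)=\frac{c(s)}{|c(s)|^2}+\frac{E(s)\zeta}{|c(s)|}.$$
Then $\langle c,\Psi\rangle=1$ and $\Psi(s+1,\zeta)=e^{-a}\Psi(s,\zeta)$.

Choose $R$ with $\langle Y(\nu),\nu\rangle\ge|Y(\nu)|/R$ for all unit vectors $\nu$. Since $|\Psi|>|\zeta|/|c|$, for such $\nu$ we have
$$|\zeta|\ge R,\ \ \Psi\in\mathbb R_+Y(\nu)\quad\Longrightarrow\quad\langle\nu,D_\zeta\Psi\,\zeta\rangle\ge\frac{|\Psi|}R-\frac1{|c|}>0.\tag{4.3}$$

Let $h$ be smooth, convex and radial, with $h=0$ for $|\zeta|\le R$ and $h=|\zeta|-R-1$ for $|\zeta|\ge R+2$. Put $T(y,z)=y-y^2h(z/y^2)$. Convexity gives $T_y\ge1$, and $T(0+,z)=-|z|$. Both $T$ and $e^{a/y}\Psi(1/y,z/y^2)$ are tame. By Lemma 2.4, the map
$$\Phi(t,z)=\Psi(1/G,z/G^2)\ \text{ on }O,\qquad\Phi=0\ \text{ elsewhere},$$
is $C^\infty$. It has no zeros with $t>0$, so the origin minimizes $\varphi_0=-t$ subject to $\Phi=0$.

*Step 3: failure of $S_Y$.* Suppose that (2.1) holds with $S=S_Y$; we suppress the sequence index. The points eventually lie in $O$, and $\nabla\langle\lambda,\Phi\rangle\to(1,0)$. Use the coordinates $t=1/s-h(\zeta)/s^2$ and $z=\zeta/s^2$, where $s=1/G\to\infty$. With $\mu=s^2\lambda$, the chain rule gives
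$$D_\zeta\Psi^T\mu=-(1+o(1))\nabla h(\zeta)+o(1),\tag{4.4}$$
$$\langle\mu,\partial_s\Psi\rangle=(1+o(1))\big(-1+2h(\zeta)/s\big)+o(1)|\zeta|/s.\tag{4.5}$$
Pairing (4.4) with $\zeta$ and using (4.3), we see that eventually $|\zeta|<R+2$. Hence the right side of (4.5) tends to $-1$.

Replace $s$ by $s-\lfloor s\rfloor$ and $\mu$ by $e^{-a\lfloor s\rfloor}\mu$. The left sides of (4.4) and (4.5) are unchanged, and the new $|\mu|$ is bounded away from zero. Along a subsequence, $(s,\zeta,\mu/|\mu|)$ converges to some $(s_0,\zeta_0,\nu)$. At the limit,
$$\Psi\in\mathbb R_+Y(\nu),\qquad D_\zeta\Psi^T\nu\in-\mathbb R_+\nabla h(\zeta_0),\qquad\langle\nu,\partial_s\Psi\rangle\le0.$$

By (4.3), $|\zeta_0|<R$. Hence $E(s_0)^T\nu=0$. Since $\langle\nu,\Psi\rangle>0$, it follows that $\nu=c(s_0)/|c(s_0)|$. Differentiating $\langle c,\Psi\rangle=1$ and using (4.2), we reach the contradiction
$$0=\langle c',\Psi\rangle+\langle c,\partial_s\Psi\rangle<0.\qquad∎$$

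**Lemma 4.4.** *If $Y$ has a nonconvex potential $H$, then $S_Y$ fails at a minimizer of a problem on $\mathbb R^r$ with $C^2$ constraints and cost $-\max\{x_1,x_2\}$.*

**Proof.** The set $\{H\le1\}$ is not convex, because $H$ is the square of its gauge. So $H$ exceeds $1$ somewhere on a segment whose endpoints lie in this set. The mean value theorem gives points $p_1,p_2$ on the segment with
$$\langle Y(p_1),p_2-p_1\rangle>0,\qquad\langle Y(p_2),p_1-p_2\rangle>0.\tag{4.6}$$
They are linearly independent, since $H$ is convex on lines through the origin. Complete them to a basis $p_1,\dots,p_r$. Define $\Phi\in C^2$ by
$$\langle p_1,\Phi(x)\rangle=x_1^3-(x_2-x_1)_+^3,\qquad\langle p_2,\Phi(x)\rangle=x_2^3-(x_1-x_2)_+^3,$$
and $\langle p_i,\Phi(x)\rangle=x_i$ for $i\ge3$. The origin is the only feasible point.

The Fréchet subdifferential of the cost is $\{-e_1\}$ where $x_1>x_2$, is $\{-e_2\}$ where $x_2>x_1$, and is empty where $x_1=x_2$. Let $(x,\lambda)$ be $\varepsilon\mathbb B$-stationary, with $|x|\le\varepsilon<1/4$. By symmetry we may assume that
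$$d:=x_1-x_2\ge0,\qquad|D\Phi(x)^T\lambda-e_1|\le\varepsilon.$$
Writing $\lambda=\sum\alpha_ip_i$, we obtain
$$|3\alpha_1x_1^2-3\alpha_2d^2-1|\le\varepsilon,\qquad3|\alpha_2|(x_2^2+d^2)\le\varepsilon,\qquad|\alpha_i|\le\varepsilon\quad(i\ge3).$$
Thus $3\alpha_1x_1^2\ge1-2\varepsilon$, so $\alpha_1>0$ and $\Phi(x)\ne0$. Since $x_1^2\le2(x_2^2+d^2)$, we also get $\lambda/\alpha_1=p_1+O(\varepsilon)$.

For small $\varepsilon$, (4.6) now gives $\langle Y(\lambda),p_2-p_1\rangle>0$. However,
$$\langle\Phi(x),p_2-p_1\rangle=x_2^3-d^3-x_1^3\le0.$$
Hence $\Phi(x)\notin\mathbb R_+Y(\lambda)$. ∎

**Proof of Theorem 3.1.** Lemmas 4.1 and 4.3 give (i). Lemma 4.2 gives sufficiency in (ii), and Lemmas 4.3 and 4.4 give the rest. ∎

## 5. Proofs of Theorems 3.2 and 3.3

The side condition in Theorem 3.2 is a sequence of double spirals in the plane, with their centers removed. A Morse index count shows that the stationary pairs of a problem with few variables must meet the spirals away from the centers. With one more variable, they can follow interlocking spirals and cross only at the centers.

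Fix $U\in C^\infty(\mathbb R)$ with $U(s)=-\frac32s^2$ for $|s|\le1$ and $U(s)=\frac32s^2$ for $|s|\ge2$. For $u\in\mathbb R$ and $\eta\in\mathbb R^l$, put $\eta_0=u$ and
$$A_l(u,\eta)=\sum_{i=1}^l\big(U(\eta_i)-\eta_{i-1}\eta_i\big),\qquad C_l=\{(u,\eta):\nabla_\eta A_l=0\}.$$
Let $J_l$ be the tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$. Then $J_l\ge I$, and
$$A_l(u,\eta)=\tfrac12\langle J_l\eta,\eta\rangle-u\eta_1+\sum_{i=1}^l\big(U(\eta_i)-\tfrac32\eta_i^2\big).\tag{5.1}$$
The last sum is bounded and has bounded gradient. For $|\eta|_\infty<1$, the Hessian $\nabla_\eta^2A_l$ is negative definite, by diagonal dominance.

**Lemma 5.1.** *For each $n\ge1$ there is $R\ge2$ such that, whenever $(u,\xi)\in C_n$ and $(u,\eta)\in C_{n+1}$:*

(a) *if $\xi_1=\eta_1$, then $\eta=0$;*

(b) *if $|u|\ge R-1$, then $u(\eta_1-\xi_1)>0$.*

**Proof.** The equations of $C_l$ are $\eta_{i+1}=U'(\eta_i)-\eta_{i-1}$ for $1\le i\le l$, with $\eta_{l+1}=0$. If $\xi_1=\eta_1$, the two recurrences have the same initial values. Hence $\eta_{n+1}=\xi_{n+1}=0$, and also $\eta_{n+2}=0$. Running the recurrence backward proves (a).

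By (5.1), on $C_l$ we have $\eta_1=\alpha_lu+O(1)$, where $\alpha_l=(J_l^{-1})_{11}$. Since $\alpha_1=1/3$ and $\alpha_{l+1}=1/(3-\alpha_l)$, the sequence $\alpha_l$ is strictly increasing. This proves (b). ∎

We now define the side conditions. Fix $l\ge1$ and $R\ge2$, put
$$M=2R+\sqrt l\,\max_s|U'(s)-3s|,$$
and fix $0<\kappa\le1/(8RM)$. By (5.1), points of $C_l$ with $|u|\le2R$ satisfy $|\eta|\le M$.

For $j\ge1$ let
$$\delta_j=4^{-j},\qquad I_j=[\delta_j,2\delta_j],\qquad u_j(y)=R(2y/\delta_j-3).$$
Choose a smooth function $\chi$ with $0\le\chi'\le1$, such that $\chi(u)=u$ on $[-R,R]$ and $\chi'(u)=0$ for $|u|\ge2R$. Choose smooth convex functions $P_j$ on $[0,\infty)$ with
$$P_j=0\text{ on }[0,\delta_j],\qquad P_j'=1\text{ where }|u_j|\le R-1,\qquad P_j'=j+1\text{ on }[2\delta_j,\infty).$$

Let $\theta(y)=e^{-1/y}$ for $y>0$ and $\theta(y)=0$ otherwise. For $|v|<1$, let $y(v)\ge0$ solve $\theta(y)=|v|$, and put
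$$b_j(v,\eta)=P_j(y(v))-\kappa\delta_jA_l\big(\chi(u_j(y(v))),\eta\big).$$
This function is smooth, since it is independent of $v$ near $v=0$. Define
$$\Gamma=\{(v,\partial_vb_j(v,\eta)):j\ge1,\ |v|<1,\ \nabla_\eta b_j(v,\eta)=0\}.$$
Define $\Gamma^\circ$ in the same way, with the additional requirement $|\eta|_\infty\ge1$.

**Lemma 5.2.** *The side condition $\Gamma$ is necessary for all $C^1$ problems. The side condition $\Gamma^\circ$ is necessary for all $C^2$ problems on $\mathbb R^d$ with $d<l$.*

**Proof.** For normalized data $f,g$, put $\mathcal L_j(x,\eta)=f(x)+b_j(g(x),\eta)$. By (5.1), a bound on $\nabla\mathcal L_j$ bounds first $\eta$ and then $x$. Also,
$$\mathcal L_j(x,0)\ge f(x),\qquad\mathcal L_j(0,\eta)\le\delta_j\big(C-\kappa|\eta|^2/4\big),$$
with $C$ independent of $j$. Lemma 2.3 gives a critical point $(x^j,\eta^j)$ with value at most $C\delta_j$. Since $|\eta^j|\le M$,
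$$f(x^j)+P_j\big(y(g(x^j))\big)\le C'\delta_j$$
with $C'$ independent of $j$.

Now $f$ is bounded below and $P_j(y)\ge(j+1)(y-2\delta_j)_+$. Therefore (2.2) holds with $\lambda^j=\partial_vb_j(g(x^j),\eta^j)$. This proves the first assertion.

In the $C^2$ case, choose the critical point so that its Hessian is negative semidefinite on an $l$-dimensional subspace. If $d<l$, this subspace meets $\{0\}\times\mathbb R^l$ nontrivially. But $\nabla^2_\eta\mathcal L_j$ is positive definite when $|\eta|_\infty<1$. Hence $|\eta^j|_\infty\ge1$. ∎

**Lemma 5.3.** *Consider a sequence of points $(\theta(y),\lambda)\in\Gamma$ with $y>0$, generated by indices $j$ and vectors $\eta$. Suppose that $\lambda\theta'(y)\to w\in[\frac12,\frac32]$. Then eventually $y\in I_j$. Along a subsequence, $(u_j(y),\eta)\to(\bar u,\bar\eta)\in C_l$, and*
$$w=1+2R\kappa\bar\eta_1+p,\tag{5.2}$$
*where $p\bar u\ge0$, and $p=0$ if $|\bar u|<R-1$.*

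**Proof.** We have
$$\lambda\theta'(y)=P_j'(y)+2R\kappa\,\chi'(u_j(y))\,\eta_1,$$
and the last term has modulus at most $1/4$. Outside $I_j$ the sum is therefore at most $1/4$ or at least $7/4$. On $I_j$ we have $\chi(u_j)=u_j$ and $\chi'(u_j)=1$. Pass to a convergent subsequence and put $p=\lim(P_j'(y)-1)$. The properties of $p$ follow from the choice of $P_j$. ∎

**Proof of Theorem 3.2.** Take $l=n+1$ and $R$ from Lemma 5.1. By Lemma 5.2, $\Gamma^\circ$ is necessary for $C^2$ problems in at most $n$ variables. For small $\kappa$ we construct a counterexample in $n+1$ variables.

Let $\psi$ be smooth and constant near $\pm\infty$, with $|\psi'|\le1$ and $\psi(s)=s$ for $|s|\le M+1$. For $|u|\le2R$ and $\xi\in\mathbb R^n$ put
$$A(u,\xi)=A_n(u,\xi)+u\big(\xi_1-\psi(\xi_1)\big).$$
Then $A-\frac12\langle J_n\xi,\xi\rangle$ is bounded, and
$$|\nabla_\xi A-J_n\xi|\le M.\tag{5.3}$$

Choose smooth functions $\rho>0$ and $u$ on $(0,\infty)$ such that:

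- $\rho$ is nondecreasing, $\rho(4y)=4\rho(y)$, and $\rho=1$ on $[1,2]$;
- $|u|\le2R$, $u(4y)=u(y)$, and $u(y)=R(2y-3)$ on $[1,2]$.

On $I_j$ we then have $\rho=\delta_j$ and $u=u_j$. For $z\in\mathbb R^n$ define
$$T(y,z)=y-\kappa\rho(y)A(u(y),\xi),\qquad\xi=z/\rho(y).$$
This function is tame, with $\nabla_zT=-\kappa\nabla_\xi A$ and
$$T_y=1+\kappa\Big[\rho'\big(\langle\nabla_\xi A,\xi\rangle-A\big)+\rho u'\psi(\xi_1)\Big].\tag{5.4}$$

The functions $\rho'\ge0$ and $\rho u'$ are bounded. By (5.3), the bracket is bounded below, and it is bounded for $|\xi|\le M+1$. Fix $\kappa$ so small that $T_y\ge1/2$ everywhere and $T_y\le3/2$ for $|\xi|\le M+1$. Since $A$ is bounded below and $A(u,0)=0$, we have $T(0+,z)\le0$ and $T(y,0)=y$.

By Lemma 2.4, the problem
$$\text{minimize }-t\quad\text{subject to}\quad\theta(G(t,z))=0$$
is $C^\infty$ on $\mathbb R^{n+1}$, and the origin is a global minimizer.

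Suppose that (2.1) holds with $S=\Gamma^\circ$. Eventually $y=G(t,z)>0$, and
$$\frac{\lambda\theta'(y)}{T_y}\,(1,-\nabla_zT)\to(1,0).$$
Thus $\nabla_\xi A\to0$, and (5.3) gives $\limsup|\xi|\le M$. Along a subsequence, $\xi\to\bar\xi$, and $T_y$ and $\lambda\theta'(y)$ have a common limit $w\in[\frac12,\frac32]$.

Lemma 5.3 gives $y\in I_j$ and a limit $(\bar u,\bar\eta)\in C_{n+1}$, with $|\bar\eta|_\infty\ge1$. We also have $(\bar u,\bar\xi)\in C_n$, and (5.4) gives $w=1+2R\kappa\bar\xi_1$. Comparison with (5.2) yields
$$p+2R\kappa(\bar\eta_1-\bar\xi_1)=0.$$
If $|\bar u|<R-1$, this contradicts Lemma 5.1(a). Otherwise, multiplication by $\bar u$ contradicts Lemma 5.1(b). ∎

**Proof of Theorem 3.3.** Take $l=1$, $R>1+\max_{|s|\le2}|U'(s)|$ and $\kappa=1/(8RM)$. By Lemma 5.2, $\Gamma$ is necessary for all $C^1$ problems.

*Step 1: a Lipschitz problem.* Let $T$ be a Lipschitz function on $[0,\infty)$ with $T(0)=0$, $T'(4y)=T'(y)$ and $\frac12\le T'\le\frac32$. Choose it smooth on $(0,\infty)$ except at the points $\frac32\cdot4^i$, $i\in\mathbb Z$, with
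$$T'=1-2R\kappa\ \text{ on }[1,\tfrac32),\qquad T'=1+2R\kappa\ \text{ on }(\tfrac32,2].\tag{5.5}$$
Let $G=T^{-1}$, extended by zero to $t<0$. The origin minimizes $-t$ subject to the Lipschitz constraint $\theta(G(t))=0$.

The function $\theta\circ G$ is nondecreasing, and it is strictly differentiable with derivative zero at each $t\le0$. At its corners the slope jumps downward, so it has no Fréchet subgradients there. Hence, for $\varepsilon<1$, every $\varepsilon\mathbb B$-stationary pair $(t,\lambda)$ has $y=G(t)>0$ and
$$\big|\lambda\theta'(y)/T'(y\pm)-1\big|\le\varepsilon\tag{5.6}$$
for one of the two one-sided derivatives.

*Step 2: the smooth problem.* Let $J=100+[T(\frac32),T(6)]\subset[100,109]$. Choose smooth functions $\gamma,\beta,q$ on $\mathbb R$ such that:

- $\gamma\ge1$, and $\gamma(t)=G(t-100)$ on $J$;
- $0\le\beta\le1$, $\beta$ is supported in $[99,110]$, and $\{\beta=1\}=J$;
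- $q$ is supported in $[-\frac12,\frac12]$, $|q|\le\frac14$, $q(0)=0$, $q'(0)=1$, and $q'<1$ elsewhere.

Put
$$F(t,z)=z-\sum_{i\in\mathbb Z}4^{-i}\beta(4^it)\,q\big(4^iz-\gamma(4^it)\big).$$
The summands have disjoint compact supports, which accumulate only at the origin. So $F$ is smooth off the origin, and $F(4x)=4F(x)$. Consequently $D^kF(x)=O(|x|^{1-k})$, and $\theta\circ F$ is $C^\infty$.

Our problem is to minimize $-t$ subject to $\theta(F(t,z))=0$. Its feasible set is the half-plane $\{z\le0\}$.

Off the origin, $\partial_zF$ vanishes exactly on the arcs $4^{-i}\{(t,\gamma(t)):t\in J\}$. On these arcs the pair $(F,\nabla F)$ takes exactly the values
$$\big(y,\ (1/T'(y\pm),\,0)\big),\qquad y>0,\tag{5.7}$$
at points of norm $O(y)$. Each pair satisfying (5.6) therefore gives a pair for the smooth problem with the same violation, multiplier and residual. This proves (ii).

*Step 3: failure of $\Gamma$.* Suppose that (2.1) holds with $S=\Gamma$. Eventually $y=F(x)>0$, and $\lambda\theta'(y)\nabla F(x)\to(1,0)$. Since $\nabla F$ is bounded, $\partial_zF(x)\to0$. After rescaling by powers of $4$, a subsequence of the points thus converges to a point of the arc over $J$. By (5.7), $\lambda\theta'(y)$ converges to the corresponding one-sided derivative $w$ of $T$.

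Lemma 5.3 now applies. Since $y\in I_j$, (5.5) gives $w=1+2R\kappa\sigma$, with $\sigma\in\{-1,1\}$ and $\sigma\bar u\ge0$. Therefore
$$p+2R\kappa(\bar\eta-\sigma)=0,\qquad\bar u=U'(\bar\eta).$$

If $|\bar u|<R-1$, then $\bar\eta=\sigma$ and $\bar u=-3\sigma$, contradicting $\sigma\bar u\ge0$. Otherwise, the choice of $R$ gives $|\bar\eta|>2$ and $\bar u=3\bar\eta$. Then $\bar u(\bar\eta-\sigma)>0$, contradicting $p\bar u\ge0$. This proves (i). ∎
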